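# Non-uniform patterns on high-dimensional hyperspheres that the law of the inner product hides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform distribution on $\mathbb S^{p-1}$ is determined by the law of the inner product of two independent observations. Jiang and Pham measured non-uniformity by the Kolmogorov distance $d$ between this law and its null counterpart. They showed that $d\asymp 1/n$ gives the minimax rate in three high-dimensional models, and conjectured that it does so much more widely. We prove that for general alternatives this principle can fail by more than any polynomial factor.

For every large $p$ we construct a distribution with a positive density and with $d\le\exp\{-(\log p)^{7/6}\}$, a bound that also holds in total variation. Against it, the Jiang–Pham, Rayleigh, Bingham, packing and fixed-degree Sobolev tests have asymptotically trivial power at every sample size polynomial in $p$. Yet a simple eigenvalue test, computed from the same inner products, detects it from $p^{o(1)}$ observations. Conversely, this eigenvalue test detects no alternative with $d\le\exp\{-(\log p)^2\}$. The construction uses Weil's bound for exponential sums.

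## 1 Introduction

Testing uniformity is a basic problem of directional statistics. Given independent observations $X_1,\dots,X_n$ with law $\mu$ on $\mathbb S^{p-1}$, one tests
$$H_0:\mu=\mu_0\qquad\text{against}\qquad H_1:\mu\ne\mu_0,$$
where $\mu_0$ is the uniform distribution. We consider the regime $p\to\infty$.

A rotation-invariant test sees only the normalized inner products $W_{ij}=\sqrt p\,X_i^\top X_j$. Jiang and Pham [2025] proved that the law of a single one characterizes $\mu_0$, and introduced
$$d(\mu,\mu_0)=\sup_{u\in\mathbb R}\big|\mathbb P_\mu(W_{12}\le u)-\mathbb P_{\mu_0}(W_{12}\le u)\big|.$$
Their test is consistent whenever $nd\to\infty$. In the Fisher–von Mises–Langevin, Watson and low-dimensional models, under suitable growth conditions, they found that $d\asymp1/n$ is exactly the minimax threshold. In their Section 3.3 they conjecture that this extends to a far larger range of models.

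The conjecture is plausible because inner products are rigid. Every Gegenbauer moment of $X_1^\top X_2$ is a sum of squares that vanishes under $\mu_0$, so departures from uniformity cannot cancel in these moments. One might therefore expect a general principle, perhaps with a polynomial loss: if $d$ is below a large negative power of $n$ and $p$, then the whole array $(W_{ij})$ should look like a null array. We show that this is false.

### 1.1 Related literature

The following high-dimensional tests will be considered.

1. *The Rayleigh and Bingham tests* [Cutting et al., 2017, 2022], based on $\sum_{i<j}W_{ij}$ and $\sum_{i<j}(W_{ij}^2-1)$.
2. *Sobolev tests* [Giné, 1975; Ebner et al., 2025], based on sums $\sum_{i<j}\varphi(W_{ij})$.
3. *The packing test* [Cai et al., 2013; Pham, 2026], based on $\max_{i<j}W_{ij}^2$.
4. *The Jiang–Pham test*, based on
$$T_n=\sup_u\Big|\tbinom n2^{-1}\sum_{i<j}\mathbf 1_{\{W_{ij}\le u\}}-\mathbb P_{\mu_0}(W_{12}\le u)\Big|.$$

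The lower bound of Jiang and Pham says that *some* alternatives with $d\asymp1/n$ cannot be reliably detected. It does not say how small $d$ can be at a detectable alternative. Exact identifiability from distance distributions is studied by Mémoli and Needham [2018].

A well-known way to hide non-uniformity is to match Gaussian moments along a hidden direction [Diakonikolas et al., 2017]. The tests that defeat those examples search for the direction and use at least about $p$ observations. Our alternative is detected by one eigenvalue computation with $p^{o(1)}$ observations.

Eigenvalues and four-cycles are the classical measures of quasirandomness [Chung et al., 1989]. Cycle statistics are also standard for detecting geometry in random graphs [Bubeck et al., 2016; Luo, 2026], where the latent points are uniform and the null is an Erdős–Rényi graph.

Our construction borrows several ideas. Small designs are built from codes in Kuperberg [2006]. The effect of noise on distributions with bounded independence is studied in Derksen et al. [2024]. The non-Gaussian limit laws of exponential sums [Katz and Sarnak, 1999] suggested our building blocks, although we do not use those equidistribution theorems.

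### 1.2 Our contribution

- ***An almost uniform inner product.*** We construct an alternative whose inner product has the null law up to $\exp\{-(\log p)^{7/6}\}$ in total variation, even conditionally on a typical observation. Its four-point law is nevertheless $p^{-o(1)}$-far from the null (Theorem 1 and Corollary 1).
- ***Blindness of the existing tests.*** If $n\to\infty$ and $\log n\le(\log p)^{8/7}$, the statistics above keep their null limits under this alternative. For Sobolev statistics we assume that the standardized kernel has bounded fourth moment (Theorem 2).
- ***Detection from few observations.*** A fixed rotation-invariant test detects the alternative when $\log n\ge(\log p)^{0.97}$ (Theorem 3).
- ***A limit to the phenomenon.*** If $d\le\exp\{-(\log p)^2\}$, every fixed trigonometric statistic of the inner products has its null mean up to a superpolynomially small error, and this test is powerless (Theorem 4).

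Section 2 states the main result and Section 3 its consequences for testing. Section 4 explains the construction, and Section 5 gives concluding remarks. The proofs are in Sections 6 and 7 and the appendix.

## 2 An alternative with almost uniform inner products

### 2.1 Notation and preliminaries

Throughout, $\ell=\log p$, limits are taken as $p\to\infty$, and $c,C$ are positive constants that may change from line to line. Let $\nu_0$ be the null law of $W_{12}$, and let $\nu_{\mu,x}$ be the law of $\sqrt p\,x^\top Y$ for $Y\sim\mu$. Put
$$d_*(\mu)=\int d_{\rm TV}(\nu_{\mu,x},\nu_0)\,\mu(dx).$$
By convexity, $d_*(\mu)$ bounds the total variation distance between the law of $W_{12}$ and $\nu_0$. In particular $d(\mu,\mu_0)\le d_*(\mu)$.

We also use the symmetric matrix $A$ with zero diagonal and entries
$$A_{ij}=\cos W_{ij}-\int\cos u\;\nu_0(du),\qquad i\ne j,$$
and the four-cycle mean $Q(\mu)=\mathbb E_\mu[A_{12}A_{23}A_{34}A_{41}]$.

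### 2.2 The main result

**Theorem 1.** *For all sufficiently large $p$ there is a distribution $\mu_p$ on $\mathbb S^{p-1}$, with a bounded positive density, such that:*

*(i) $d_*(\mu_p)\le\exp(-\ell^{7/6})$;*

*(ii) for some measurable $\psi:\mathbb S^{p-1}\to[-1,1]$,*
$$\big|\mathbb E_{\mu_p}[\psi(X_1)\psi(X_2)A_{12}]\big|\ge\exp(-C\ell^{29/30}).$$

The bound in (i) is smaller than every power of $1/p$, while the bound in (ii) is $p^{-o(1)}$. Hence the inner-product characterization of $\mu_0$ is not polynomially stable.

**Corollary 1.** *There are no constants $a,b,C>0$ such that $|Q(\mu)-Q(\mu_0)|\le Cp^a\,d_*(\mu)^b$ for all $p$ and $\mu$. The same holds with $d$ in place of $d_*$.*

## 3 Consequences for testing

### 3.1 Blindness of the existing tests

A small value of $d$ does not by itself make a test blind, since the alternative could change the variance of the statistic. The conditional bound in Theorem 1(i) is what lets us exclude this.

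**Theorem 2.** *Suppose $n\to\infty$ and $n\le\exp(\ell^{8/7})$. Put $N=\binom n2$. Statements (a) and (b) hold under both $\mu_0$ and $\mu_p$.*

*(a) $\sqrt N\,T_n\xrightarrow{d}\sup_{0\le t\le1}|B_t|$, where $B$ is a Brownian bridge.*

*(b) If $\int\varphi_p\,d\nu_0=0$, $\int\varphi_p^2\,d\nu_0=1$ and $\sup_p\int\varphi_p^4\,d\nu_0<\infty$, then*
$$N^{-1/2}\sum_{i<j}\varphi_p(W_{ij})\xrightarrow{d}\mathcal N(0,1).$$

*Moreover:*

*(c) The Kolmogorov distance between the laws of $\max_{i<j}W_{ij}^2$ under $\mu_p$ and under $\mu_0$ tends to zero.*

Part (b) covers standardized polynomials of bounded degree. It therefore covers the Rayleigh test, the Bingham test and all Sobolev tests of fixed degree.

### 3.2 A consistent test

Consider the test that rejects when
$$\|A\|_{\rm op}\ge n\cdot\min\{n,p\}^{-1/5}.\tag{1}$$
It runs in polynomial time and uses no knowledge of $\mu_p$.

**Theorem 3.** *If $n\to\infty$, the size of the test (1) tends to zero. If $n\ge\exp(\ell^{0.97})$, its power against $\mu_p$ tends to one.*

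All these statistics are rotation invariant, so Theorems 2 and 3 apply to the model consisting of all rotations of $\mu_p$. Fix any $a>0$ and take $n=\lceil p^a\rceil$. This model is then consistently detectable, although $n^bd(\mu_p,\mu_0)\to0$ for every $b$.

### 3.3 How small can $d$ be?

The exponent $7/6$ in Theorem 1 cannot be replaced by $2$.

**Theorem 4.** *Suppose $d(\mu,\mu_0)\le\exp(-\ell^2)$. For every fixed $r$ and fixed reals $(\lambda_{ij})_{1\le i<j\le r}$, the variable $S=\sum\lambda_{ij}W_{ij}$ satisfies*
$$|\mathbb E_\mu e^{\mathrm iS}-\mathbb E_{\mu_0}e^{\mathrm iS}|\le\exp(-c\,\ell\log\ell)$$
*for large $p$. Moreover, the power of the test (1) against $\mu$ tends to zero along every sequence $n\to\infty$.*

## 4 Discussion of the construction

The positivity of Gegenbauer moments has a loophole. A very rare event can carry a large part of a high moment, while total variation hardly notices it.

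Take a vector whose phases are the values of a random polynomial of degree at most $t$ over $\mathbb F_q$. The inner product of two such vectors has the same first $2t$ moments as for independent phases. With probability $q^{-t}$ the two polynomials differ by a constant, and this event contributes a bounded positive amount to the normalized moment of order $2t$. Off this event the moment is therefore too small. A second family of polynomials makes the same moment too large. Weil's bound keeps all other moments under control.

With both signs available, we plant a perturbation that depends on a hidden label, and cancel its average one moment at a time. Each correction is tuned to the individual observation, which gives a bound on $d_*$ as well as on $d$. The uniform distribution on the remaining coordinates then turns moment matching into closeness in total variation.

| Test | Behavior under $\mu_p$ | Sample sizes ($n\to\infty$) |
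|---|---|---|
| Jiang–Pham | blind | $\log n\le\ell^{8/7}$ |
| Rayleigh, Bingham, fixed-degree Sobolev | blind | $\log n\le\ell^{8/7}$ |
| Packing | blind | $\log n\le\ell^{8/7}$ |
| Eigenvalue test (1) | **consistent** | $\log n\ge\ell^{0.97}$ |

## 5 Conclusions and remarks

Without restrictions on the model, $1/d$ can exceed the sample size needed for detection by a superpolynomial factor.

1. This is compatible with all the theorems of Jiang and Pham, and leaves their conjecture open for classical families. It shows that any general form of the conjecture needs assumptions on the model, even if polynomial losses are allowed.
2. The exponents are not optimized, and the results are purely asymptotic. We do not know the best exponent between $7/6$ and $2$. Theorem 4 concerns trigonometric statistics and the test (1), and is not a lower bound for all tests.
3. We do not know whether, for each fixed $b$, one can have $d\le p^{-b}$ together with a signal in Theorem 1(ii) that stays bounded away from zero.

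## 6 Proof of Theorem 1

### 6.1 Technical preparation

Set
$$K=\lceil\ell^{3/8}\rceil,\quad J=\lceil5\ell^{1/6}\rceil,\quad m=\lfloor p\,e^{-\ell^{4/5}}\rfloor,\quad\Lambda=e^{\ell^{2/5}},\quad\beta=p^{-1/3}.$$
The letter $L$ denotes a positive quantity bounded by $\ell^{CK}$, which may change from line to line. Thus $L=\Lambda^{o(1)}$ and $\Lambda^K=p^{o(1)}$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$. Multiplication by $p^{CK}$ preserves this property. We always take $p$ large.

For a prime $q$, write $e_q(x)=e^{2\pi\mathrm ix/q}$. We use two classical facts.

- **Weil's bound** [Weil, 1948]. If $h\in\mathbb F_q[T]$ has degree $k$ with $1\le k<q$, then $|\sum_{a\in\mathbb F_q}e_q(h(a))|\le(k-1)\sqrt q$.
- **The bounded differences inequality.** Suppose a complex function $F$ of at most $q$ independent variables changes by at most $b$ when one variable changes. Then $\mathbb P(|F-\mathbb EF|>\ell b\sqrt q)\le4e^{-\ell^2}$.

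The following counting lemma is proved in the appendix.

**Lemma 1.** *Let $2\le t\le K$ and let $q\ge p^{0.7}$ be prime. At least $q^t/4$ tuples $(a_1,\dots,a_{2t})$ of distinct elements of $\mathbb F_q^*$ satisfy $\prod_i(1-a_iT)\equiv1\pmod{T^{t+1}}$.*

**Blocks.** We first build a random unit vector $V\in\mathbb C^m$. Let $s$ be a uniform random sign, and let $G_1,\dots,G_m$ be independent standard complex Gaussians, independent of $s$. Put
$$\varrho_i=\sqrt m\,|G_i|/\|G\|,\qquad V_i=m^{-1/2}\varrho_i\zeta_i,$$
where the phases $\zeta_i$ are defined next. Independent uniform phases would make $V$ uniform.

We choose successively at most $\ell$ disjoint *blocks* of coordinates. A block has:

- a prime $q$, and $q-1$ coordinates indexed by $\mathbb F_q^*$;
- an *order* $t$ with $2\le t\le K$;
- a *sign* $\sigma=\pm1$;
- an *amplitude* $\alpha\in[0,1/4]$.

Its *scale* is $\gamma=\sqrt{q/m}$ and its *strength* is $\eta=\gamma^{2t}$. We require $p^{-1/4}\le\gamma^2\le1$, so that
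$$q\ge p^{0.7},\qquad\gamma^2q\ge p^{0.45}.\tag{2}$$
Its space of polynomials over $\mathbb F_q$ is
$$\mathcal F=\operatorname{span}\{1,T,\dots,T^t\}\ \text{ if }\sigma=-1,\qquad\mathcal F=\operatorname{span}\{T,\dots,T^t,T^{2t+1}\}\ \text{ if }\sigma=1.$$
On the block we put
$$\zeta_a=\chi\,e^{\mathrm i\theta_a}e_q(f(a)),\qquad a\in\mathbb F_q^*.$$
Here $\chi$ is a uniform sign and $f$ is uniform on $\mathcal F$, both independent of everything else.

The amplitude may depend measurably on $s$, on $\varrho$, and on the angles $\theta$ of earlier blocks. Given $s$, $G$ and those angles, the $\theta_a$ are independent with density $(1+2\alpha\cos\theta)/2\pi$. Thus $e^{\mathrm i\theta_a}$ has conditional mean $\alpha$, and $e^{\mathrm ik\theta_a}$ has conditional mean zero for $|k|\ge2$. Outside the blocks the phases are independent and uniform. The resulting law of $V$ has a bounded positive density.

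Let $\omega$ denote the collection of $s$, $\varrho$ and all the angles $\theta$. Primes on variables will indicate an independent copy. Put $w=\sqrt m\operatorname{Re}\langle V,V'\rangle$. A block contributes $\gamma\xi$ to $w$, where
$$\xi=\chi\chi'q^{-1/2}\operatorname{Re}\sum_az_ae_q(h(a)),\qquad z_a=\varrho_a\varrho'_ae^{\mathrm i(\theta_a-\theta_a')},\qquad h=f-f'.$$

Condition on $\omega'$ and on all the variables defining $V$. The pairs $(\chi\chi',h)$ of the different blocks are then independent and uniform. So the conditional law of $w$ depends only on $(\omega,\omega')$, and its summands are independent and symmetric.

Let $\widetilde{\mathbb E}$ denote expectation when each $h$ is conditioned to be non-constant. This changes the conditional law of $w$ by at most $\sum q^{-t}$ in total variation, where the sum is over blocks.

The *null version* $\xi_0$ of $\xi$ is obtained by replacing the $e_q(h(a))$ with independent uniform phases. Let $w_0$ be $w$ with every block replaced by its null version. Given $\omega$, it has the law that $w$ has for uniform $V,V'$. Define
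$$D_u=\widetilde{\mathbb E}[\xi^{2u}\mid\omega,\omega']-\mathbb E[\xi_0^{2u}\mid\omega,\omega'].$$

**Lemma 2.** *There are numbers $\kappa=\kappa(p,q,t,\sigma)\in[1/L,L]$ such that, outside an event of negligible probability, $\max_i\varrho_i\varrho_i'\le2\ell^2$ and the following hold for every block:*

*(a) $|\xi|\le\ell^4$ for every non-constant $h\in\mathcal F$, and $|D_u|\le L$ for $u\le K$;*

*(b) $|D_u|\le Lq^{u-t}$ for $1\le u<t$;*

*(c) $D_t=\sigma\kappa(\alpha\alpha')^{2t}+O(Lq^{-1/2})$.*

**Proof of Lemma 2.**

*Step 1: Concentration.* Put $g_a=\min(|G_a|,\ell)\min(|G'_a|,\ell)$ and $y_a=g_ae^{\mathrm i(\theta_a-\theta'_a)}$. The $g_a$ are i.i.d. in $[0,\ell^2]$, with mean $\bar g\to\pi/4$. Outside a negligible event, all $|G_i|$ and $|G_i'|$ are at most $\ell$, and
$$z_a=\frac m{\|G\|\|G'\|}\,y_a,\qquad\frac m{\|G\|\|G'\|}=1+O(\ell m^{-1/2}).\tag{3}$$

We apply the bounded differences inequality twice. First we apply it to the angles of the block, conditionally on $s,s',G,G'$ and the earlier angles. Then we apply it to the $g_a$. A union bound over the $q^{t+1}$ polynomials shows that, outside a negligible event,
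$$\sum_ay_ae_q(h(a))=\alpha\alpha'\bar g\sum_ae_q(h(a))+O(\ell^3\sqrt q)\qquad\text{for all }h\in\mathcal F.\tag{4}$$
Weil's bound now gives $|\xi|\le\ell^4$ for non-constant $h$. Khintchine's inequality gives $\mathbb E[\xi_0^{2u}\mid\omega,\omega']\le L$ for $u\le K$. This proves (a).

*Step 2: Counting.* Let $u\le t$. Averaging over all $h\in\mathcal F$ gives
$$\mathbb E[\xi^{2u}\mid\omega,\omega']=(4q)^{-u}\sum_{v=0}^{2u}\binom{2u}v\sum_{(a,b)}\prod_{i=1}^vz_{a_i}\prod_{j=1}^{2u-v}\bar z_{b_j}.\tag{5}$$
The inner sum is over the *solutions*: the tuples with entries in $\mathbb F_q^*$ such that $\sum_ih(a_i)=\sum_jh(b_j)$ for all $h\in\mathcal F$. Call $(a,b)$ *trivial* if $b$ is a permutation of $a$. The trivial solutions contribute exactly $\mathbb E[\xi_0^{2u}\mid\omega,\omega']$.

Put $P_a(T)=\prod_i(1-a_iT)$. By Newton's identities, every solution satisfies
$$P_a\equiv P_b\pmod{T^{t+1}}.\tag{6}$$
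In a non-trivial pair satisfying (6), one side must have more than $t$ entries, say $v>t$. Such a pair is determined by $b$, the top $v-t$ coefficients of $P_a$, and an ordering of $a$. Hence there are at most
$$Lq^{2u-t}\tag{7}$$
non-trivial pairs satisfying (6).

At most $Lq^{2u-t-1}$ of them contain a prescribed $x\in\mathbb F_q^*$. Indeed, either an entry of $b$ is fixed, or the equation $P_a(1/x)=0$ determines the top coefficient of $P_a$ from the others.

*Step 3: Negative blocks.* Since $1\in\mathcal F$, every solution has $v=u\le t$ and is therefore trivial. The polynomial $h$ is constant with probability $q^{-t}$. Removing that case yields
$$D_u=\frac1{q^t-1}\Big(\mathbb E[\xi_0^{2u}\mid\omega,\omega']-\binom{2u}u(4q)^{-u}\Big|\sum_az_a\Big|^{2u}\Big).$$
By (3) and (4) with $h=0$, we have $q^{-1}\sum_az_a=\alpha\alpha'\bar g+O(\ell^3q^{-1/2})$. This gives (b) and (c), with $\kappa=\binom{2t}t4^{-t}\bar g^{2t}$.

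*Step 4: Positive blocks.* The only constant polynomial is $h=0$, which has probability $q^{-t-1}$. Removing it changes (5) by $O(Lq^{u-t-1})$. Together with (7), this proves (b).

Now let $u=t$. If $a$ and $b$ share an entry, deleting it leaves a non-trivial pair of total length $2t-2$ satisfying (6). By (7), there are at most $Lq^{t-1}$ non-trivial solutions of this kind. Therefore, by (3),
$$D_t=F(y)+O(Lq^{-1/2}),$$
where $F$ is the right side of (5), with $y$ in place of $z$, restricted to solutions in which $a$ and $b$ share no entry.

By Step 2, changing one $y_a$ changes $F$ by at most $L/q$. When we average over the angles, every term with a repeated entry vanishes. Every other term becomes $(\alpha\alpha')^{2t}$ times a product of $2t$ distinct variables $g_a$. Two applications of the bounded differences inequality, as in Step 1, give (c) with
$$\kappa=(4q)^{-t}\bar g^{2t}\sum_v\binom{2t}vN_v.$$
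Here $N_v$ counts the solutions with $2t$ distinct entries, of which $v$ are on the first side. By (7), $\kappa\le L$.

For the lower bound, take a tuple $a$ from Lemma 1 and let $b$ be empty. Write $P_a=1+P$, where $T^{t+1}$ divides $P$ and $\deg P\le2t$. Then
$$\sum_{k\ge1}\Big(\sum_ia_i^k\Big)T^k=-\frac{T\,dP/dT}{1+P}\equiv-T\frac{dP}{dT}\pmod{T^{2t+2}}.$$
The last polynomial has terms only in degrees $t+1,\dots,2t$. So the power sums of orders $1,\dots,t$ vanish, and so does the power sum of order $2t+1$. Thus $a$ is a solution, $N_{2t}\ge q^t/4$, and $\kappa\ge1/L$. $\square$

We now switch the blocks from their null versions to their actual versions, one at a time and in order. Let $\Delta_u(\omega,\omega')$ be the change in $\widetilde{\mathbb E}[w^{2u}\mid\omega,\omega']$ when a given block is switched. It does not depend on later blocks.

**Lemma 3.** *Outside an event of negligible probability, every block satisfies*
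$$|\Delta_u|\le\eta\beta^{t-u}\ \ (1\le u<t),\qquad|\Delta_t-\sigma\kappa\eta(\alpha\alpha')^{2t}|\le\eta\beta,\qquad|\Delta_u|\le\Lambda\eta\ \ (1\le u\le K).$$

**Proof of Lemma 3.** Let $Z$ be the sum of the other terms of $w$ at the moment of switching. Lemma 2(a) bounds the terms from earlier blocks, and Khintchine's inequality bounds the rest. Hence the conditional moments of $Z$ up to order $2K$ are at most $L$. By independence and symmetry,
$$\Delta_u=\sum_{i=1}^u\binom{2u}{2i}\gamma^{2i}D_i\;\widetilde{\mathbb E}[Z^{2u-2i}\mid\omega,\omega'].$$
For $i<t$, Lemma 2(b) and (2) give
$$\gamma^{2i}|D_i|\le L\eta(\gamma^2q)^{i-t}\le L\eta p^{-0.45(t-i)}.$$
For $i\ge t$ we have $\gamma^{2i}|D_i|\le L\eta$. These bounds, Lemma 2(c) and $q^{-1/2}\le p^{-0.35}$ prove the lemma. $\square$

### 6.2 Proof of Theorem 1

At each stage of the construction, define the *residuals*
$$r_u(\omega)=\sum_{\text{blocks so far}}\mathbb E[\Delta_u\mid\omega],\qquad1\le u\le K.$$
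They depend only on $s$, $\varrho$ and the angles already introduced. At the end of the construction,
$$r_u(\omega)=\widetilde{\mathbb E}[w^{2u}\mid\omega]-\mathbb Ew_0^{2u}.$$

We always have $|\Delta_u|\le2m^K$. By Markov's inequality, for all $\omega$ outside a set of negligible probability, the exceptional event in Lemma 3 has negligible conditional probability. Call these $\omega$ *good*. For good $\omega$, the bounds of Lemma 3 hold for $\mathbb E[\Delta_u\mid\omega]$ with their right sides doubled. The main term becomes
$$\sigma\kappa\eta\,\alpha(\omega)^{2t}\,\mathbb E\alpha^{2t}.$$

**Step 1: Choice of the blocks.** Put
$$t_j=3J-j,\qquad\varepsilon_j=\Lambda^{-7K}(\Lambda^{6K}\beta)^j,\qquad0\le j\le J.$$
The first block, called the *seed*, is negative. It has order $t_0$, amplitude $\frac14\mathbf 1_{\{s=1\}}$ and strength $\eta_0\in[\Lambda^{-3}\varepsilon_0,\Lambda^{-2}\varepsilon_0]$.

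We then perform rounds $j=0,\dots,J-1$. In round $j$ we take $t=t_j,\dots,K$ in increasing order. Put $\Theta=\varepsilon_j\Lambda^{5t}$, and let $\hat r(\omega)$ be the current $r_t(\omega)$ clipped to $[-\Theta,\Theta]$. We add two blocks of order $t$ and of the same strength $\eta\in[\Lambda^2\Theta,\Lambda^3\Theta]$:

- a positive block, with constant amplitude given by $\kappa_+\eta\alpha^{4t}=2\Theta$;
- a negative block, with amplitude given by
$$\alpha(\omega)^{2t}=\frac{2\Theta+\hat r(\omega)}{\sqrt{\kappa_-\eta\,\mathbb E(2\Theta+\hat r)}}.$$

Here $\kappa_\pm$ are the constants of Lemma 2. The two main terms are $2\Theta$ and $-(2\Theta+\hat r)$, and their sum is $-\hat r$.

We check that these choices are allowed.

- The required primes exist by Bertrand's postulate, since $2^t\le\Lambda$.
- Both amplitudes satisfy $\alpha^{4t}\le L/\Lambda^2\le4^{-4t}$.
- All strengths lie in $[p^{-J/2},\Lambda^{-K}]$ and all orders lie in $[2J,K]$. Hence $p^{-1/4}\le\gamma^2\le1/\Lambda$.
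- There are at most $2KJ+1\le\ell$ blocks. They occupy at most $\ell m/\Lambda<m$ coordinates.

**Step 2: The residuals become small.** We claim that after $j$ rounds, for good $\omega$,
$$|r_u|\le\varepsilon_j\,\beta^{(t_j-u)_+},\qquad1\le u\le K.\tag{8}$$
For $j=0$ this follows from Lemma 3 applied to the seed.

Assume (8) and consider round $j$. Just before order $t$ is treated,
$$|r_t|\le\varepsilon_j+4\Lambda\sum_{t'<t}\Lambda^3\varepsilon_j\Lambda^{5t'}\le\Theta.$$
Thus $\hat r=r_t$, and the two new blocks cancel $r_t$ up to an error of $4\eta\beta$. A later block of this round, of strength $\eta'$, has higher order. It changes $r_t$ by at most $2\eta'\beta$.

The total strength of the round is
$$H\le2K\Lambda^{5K+3}\varepsilon_j\le\Lambda^{6K}\varepsilon_j/4.$$
At the end of the round we therefore have
$$|r_u|\le2H\beta\quad(u\ge t_j),\qquad|r_u|\le(\varepsilon_j+2H)\beta^{t_j-u}\quad(u<t_j).$$
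This is (8) for $j+1$. Consequently the final residuals satisfy
$$\max_{u\le K}|r_u(\omega)|\le\varepsilon_J\le p^{-J/4}\qquad\text{for good }\omega.\tag{9}$$
Since $\mathbb Ew_0^{2u}\le(2u)^u$, we also have $\widetilde{\mathbb E}w^{2u}\le L$ for $u\le K$.

**Step 3: Proof of (i).** Let $U$ be uniform on $\mathbb S^{p-2m-1}$ and let $R^2\sim\mathrm{Beta}(m,(p-2m)/2)$, independent of each other and of all preceding variables. Define $\mu_p$ as the law of
$$X=(RV,\sqrt{1-R^2}\,U)\in\mathbb C^m\times\mathbb R^{p-2m}=\mathbb R^p.$$
A uniform $V$ would give $\mu_0$, so $\mu_p$ has a bounded positive density. Outside a negligible event, $R^2$ and $R'^2$ lie in $[m/p,4m/p]$.

We have
$$\sqrt p\,X^\top X'=\Gamma w+\rho\tau,\tag{10}$$
where
$$\Gamma=\sqrt{p/m}\,RR',\qquad\rho=\sqrt{(1-R^2)(1-R'^2)},\qquad\tau=\sqrt p\,U^\top U'.$$
Given the variables defining $X$, the three quantities $R',w,\tau$ are independent. Replacing $w$ by $w_0$ makes the conditional law of (10) exactly $\nu_0$.

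The density of $\tau$ is $f_*(x)=c_*(1-x^2/p)_+^a$, where $a=(p-2m-3)/2$ and $c_*\le C$. Expand $f_*(x+y)$ by the binomial series in $2xy+y^2$. For $i\le2K$ and $x^2<p$ we have $\binom aip^{-i}\le2^{-i}/i!$ and $(1-x^2/p)^{a-i}\le e^{-x^2/4}$. Hence, for $k\le2K$,
$$\frac{|f_*^{(k)}(x)|}{k!}\le Ce^{-x^2/4}\,[y^k]\,e^{|x|y+y^2/2}\le Ce^{-x^2/4+|x|},$$
where $[y^k]$ extracts a Taylor coefficient. In particular $\|f_*^{(k)}\|_1\le Ck!$.

Put $\lambda=\Gamma/\rho$, so that $\lambda^2\le20m/p$ for typical radii. The odd moments of $w$ and $w_0$ vanish. For good $\omega$, Taylor's formula in $L^1$ gives
$$\big\|\widetilde{\mathbb E}[f_*(\cdot-\lambda w)\mid\omega]-\mathbb Ef_*(\cdot-\lambda w_0)\big\|_1\le C\sum_{u=1}^{K-1}\lambda^{2u}|r_u|+L\lambda^{2K}.$$
Now average over $R'$ and undo the conditioning on the polynomials $h$. By convexity, conditioning only on $X$ does not increase the expected distance. With (9), we obtain
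$$d_*(\mu_p)\le CKp^{-J/4}+L(20m/p)^K+\ell p^{-1.4J}+O(e^{-c\ell^2}).$$
Here $p^{-J/4}\le\exp(-\frac54\ell^{7/6})$ and $(m/p)^K\le\exp(-\ell^{47/40})$. Since $47/40>7/6$, this proves (i).

**Step 4: Proof of (ii).** Put
$$M_u=\widetilde{\mathbb E}[ss'w^{2u}]=\sum_{\text{blocks}}\mathbb E[ss'\Delta_u].$$
The equality holds because $s,s'$ are centered and independent of $w_0$.

Let $u\le t_0$. Blocks from rounds $j\ge1$ have strength at most $p^{-1/3+o(1)}$. All other blocks have order at least $t_0$. By Lemma 3, the total contribution to $M_u$ is $O(p^{-1/4})$, apart from the main terms of the seed and of the two blocks of order $t_0$ in round $0$.

These main terms occur only for $u=t_0$. Each equals
$$\sigma\kappa\eta\,\big(\mathbb E[s\alpha^{2t_0}]\big)^2.$$
This is zero for the positive block, whose amplitude is constant. It is non-positive for the negative block. For the seed it equals $-\kappa\eta_04^{-4t_0}/4$. Hence
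$$M_u=O(p^{-1/4})\quad(u<t_0),\qquad M_{t_0}\le-\Lambda^{-8K}.$$

For fixed typical radii we have $\Gamma^2\in[m/p,16m/p]$. Taylor's formula for the cosine gives
$$(-1)^{t_0+1}\,\widetilde{\mathbb E}[ss'\cos(\Gamma w)]\ge\frac{\Gamma^{2t_0}}{(2t_0)!}\big(\Lambda^{-8K}-L\Gamma^2\big)-Cp^{-1/4}\ge\exp(-C\ell^{29/30}).$$
The last step uses $\log\Lambda^{8K}=O(\ell^{31/40})=o(\ell^{4/5})$ and $t_0\ell^{4/5}=O(\ell^{29/30})$.

By the symmetry of $\tau$, averaging $\cos(\Gamma w+\rho\tau)$ over $\tau$ multiplies $\cos(\Gamma w)$ by $\mathbb E\cos(\rho\tau)=e^{-1/2}+o(1)$. Average over the radii and undo the conditioning on the polynomials. This yields
$$\big|\mathbb E[ss'\cos(\sqrt p\,X^\top X')]\big|\ge\exp(-C\ell^{29/30}).$$
Finally, take $\psi(x)=\mathbb E[s\mid X=x]$. It has mean zero, so the centering in $A_{12}$ has no effect. $\square$

## 7 Proofs of the remaining results

### 7.1 Proofs of Theorem 3 and Corollary 1

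Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the integral operator on $L^2(\mu)$ with kernel $A_{12}$. Then $Q(\mu)=\sum\lambda_i^4$.

Under $\mu_0$ this operator annihilates constants. By the Funk–Hecke formula, it acts as a scalar on each space of spherical harmonics. Every non-zero eigenvalue thus has multiplicity at least $p$. Since $\sum\lambda_i^2\le1$, we get $Q(\mu_0)\le1/p$. Under $\mu_p$, Theorem 1(ii) gives $Q(\mu_p)\ge\exp(-C\ell^{29/30})$. Together with Theorem 1(i), this proves Corollary 1.

For any $\mu$, we have $\mathbb E\operatorname{tr}A^4\le n^4Q(\mu)+Cn^3$. Markov's inequality gives
$$\mathbb P_\mu\big(\text{the test (1) rejects}\big)\le\min\{n,p\}^{4/5}\big(Q(\mu)+C/n\big).\tag{11}$$
The size therefore tends to zero.

Under $\mu_p$,
$$\frac{\|A\|_{\rm op}}n\ge\frac1{n^2}\Big|\sum_{i\ne j}\psi(X_i)\psi(X_j)A_{ij}\Big|\ge\frac12\exp(-C\ell^{29/30})-O_{\mathbb P}(n^{-1/2}),$$
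because a bounded U-statistic has variance $O(1/n)$. Since $0.97>29/30$, the right side exceeds $\min\{n,p\}^{-1/5}$ with probability tending to one. $\square$

### 7.2 Proof of Theorem 2

We use two properties, both of which hold for $\mu_0$ as well as $\mu_p$. The first is that $n^kd_*\to0$ for every fixed $k$. The second is
$$(W_{ij})_{1\le i<j\le4}\to\mathcal N(0,I_6)\quad\text{in total variation}.\tag{12}$$

To see (12), recall that the Gram matrix of four independent uniform points on $\mathbb S^{k-1}$ has density proportional to $\det^{(k-5)/2}$ [Muirhead, 1982, Section 5.1]. After scaling, this density converges pointwise to the Gaussian density, and hence in $L^1$. This handles $\mu_0$. For $\mu_p$, apply it to the variables $\tau$ in (10). They are jointly independent of the remaining variables, and $\Gamma w\to0$ and $\rho\to1$ in probability.

**Proof of (b).** Put $\varphi=\varphi_p\mathbf 1_{\{|\varphi_p|\le n\}}$. Replacing $\varphi_p$ by $\varphi$ changes the statistic with probability at most $n^2(Cn^{-4}+d_*)\to0$.

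Let $g(x)=\int\varphi\,d\nu_{\mu,x}$, and put
$$H(x,y)=\varphi(\sqrt p\,x^\top y)-g(x)-g(y)+\mathbb Eg.$$
Since $|\int\varphi\,d\nu_0|\le Cn^{-3}$, we have $\mathbb E|g|\le Cn^{-3}+2nd_*$. So we may replace $\varphi$ by the degenerate kernel $H$, at an $L^1$ cost of $O(n\,\mathbb E|g|)\to0$. We also have $\mathbb Eg^2\to0$, $\mathbb EH^2\to1$ and $\mathbb EH^4\le C$.

Write $H_{ij}=H(X_i,X_j)$. By Hall [1984, Theorem 1], the normalized sum of a degenerate symmetric kernel is asymptotically normal provided that
$$\big(\mathbb E[H_{12}H_{23}H_{34}H_{41}]+n^{-1}\mathbb EH^4\big)\big/(\mathbb EH^2)^2\to0.$$
In the first expectation we may replace $H$ by $\varphi$, since their difference tends to zero in $L^2$.

The resulting product has bounded second moment. To see this, apply the Cauchy–Schwarz inequality to the two pairs of opposite edges. The same is true under $\nu_0^{\otimes4}$. By (12), its mean therefore differs by $o(1)$ from $(\int\varphi\,d\nu_0)^4$, which tends to zero.

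**Proof of (a).** Take the Hoeffding decomposition of the indicators in $T_n$. The bias and the linear part are bounded, uniformly in $u$, by a random variable with mean $O(d_*)=o(1/n)$. By (b) and the Cramér–Wold device, $\sqrt N$ times the degenerate part converges to $B_{\Phi(u)}$ in finite-dimensional distributions, where $\Phi$ is the standard normal distribution function.

We use the following maximal inequality [Cattaneo et al., 2024, Lemma SA37; restated in the appendix of Jiang and Pham, 2025]. Consider a VC class of symmetric kernels that are bounded by one and have $L^2$ norms at most $\delta\le1$. Their degenerate U-statistics $U_n$ satisfy
$$n\,\mathbb E\sup|U_n|\le C\{\delta\log(e/\delta)+n^{-1/2}\log^2(e/\delta)\},$$
where $C$ depends only on the VC dimension.

Apply this to the indicators of intervals of Gaussian measure at most $\delta^2/2$, including half-lines. Letting $p\to\infty$ and then $\delta\to0$ gives asymptotic equicontinuity on the whole line. This proves (a).

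**Proof of (c).** Put $\pi_u=\mathbb P_{\mu_0}(W_{12}^2>u)$. Under either law, each event $\{W_{ij}^2>u\}$ has probability $\pi_u+O(d_*)$. Two such events sharing one index have joint probability $\pi_u^2+O(d_*)$. Each event is independent of the family of those sharing no index with it.

The Chen–Stein bound [Arratia et al., 1989, Theorem 1] controls the Poisson approximation error by the sum, over neighboring pairs, of the joint probabilities and the products of probabilities. It gives
$$\mathbb P\big(\max_{i<j}W_{ij}^2\le u\big)=e^{-N\pi_u}+O(n^3\pi_u^2+n^3d_*).$$
The error tends to zero uniformly over thresholds with $N\pi_u\le M$, for each fixed $M$. For the other thresholds, monotonicity bounds both probabilities by $e^{-M}+o(1)$. Let $M\to\infty$. $\square$

### 7.3 Proof of Theorem 4

Put $k=2\lfloor\ell/4\rfloor$. Let $(Y_{j,i})_i$ be an orthonormal basis of the spherical harmonics of degree $j\ge1$. It has $N_j\le p^j$ elements.

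The addition formula reads $\sum_iY_{j,i}(x)Y_{j,i}(y)=N_jP_j(x^\top y)$, where $P_j$ is a polynomial of degree $j$ with $|P_j|\le1$ on $[-1,1]$. The variation of $P_j$ on this interval is at most $2j$, and its null mean is zero. Integration by parts gives
$$\delta:=\sum_{j=1}^k\sum_i(\mathbb E_\mu Y_{j,i})^2=\sum_{j=1}^kN_j\,\mathbb E_\mu P_j(X_1^\top X_2)\le2k^2p^kd\le2k^2e^{-\ell^2/2}.$$

Let
$$f=1+\sum_{j=1}^k\sum_i(\mathbb E_\mu Y_{j,i})Y_{j,i}.$$
The signed measure $f\mu_0$ agrees with $\mu$ on polynomials of degree at most $k$. Moreover,
$$\|f^{\otimes r}-1\|_2^2=(1+\delta)^r-1\le C\delta.$$

The variable $S^j$ has degree at most $j$ in each observation. Under the null, $S$ is sub-Gaussian with a bounded constant. Hence, for $j\le k$,
$$|\mathbb E_\mu S^j-\mathbb E_{\mu_0}S^j|\le C\sqrt\delta\,(\mathbb E_{\mu_0}S^{2j})^{1/2}\le C\sqrt\delta\,(C\sqrt j)^j.$$
Expand $e^{\mathrm iS}$ to order $k-1$. Since $k$ is even, the remainder is at most $S^k/k!$. We obtain
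$$|\mathbb E_\mu e^{\mathrm iS}-\mathbb E_{\mu_0}e^{\mathrm iS}|\le C\sqrt\delta+(C/\sqrt k)^k\le\exp(-c\,\ell\log\ell).$$

Finally, $A_{12}A_{23}A_{34}A_{41}$ is a linear combination of finitely many such exponentials, with bounded coefficients. Thus $Q(\mu)\le2/p$ for large $p$, and (11) completes the proof. $\square$

## Appendix A. Proof of Lemma 1

For fixed $t$, this is a case of the classical equidistribution of factorization types [Cohen, 1972]. We give the standard argument with bounds that allow $t$ to grow.

Put $k=2t$ and consider the polynomials
$$F(T)=T^k+c_{t-1}T^{t-1}+\dots+c_1T.$$
Call $F$ *Morse* if it has $k-1$ distinct critical values over $\overline{\mathbb F}_q$. The discriminant of $F(T)-c$ with respect to $T$ is a polynomial in $c$ whose roots are the critical values. Its own discriminant is a polynomial of degree at most $4k^2$ in $(c_1,\dots,c_{t-1})$, and is non-zero exactly when $F$ is Morse.

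The polynomial $T^k+T$ is Morse, because its critical points $x$ are distinct and have values $(1-1/k)x$. By the Schwartz–Zippel bound, at least $q^{t-1}/2$ of the polynomials $F$ are Morse.

For a Morse polynomial of degree $k<q$, the Galois group of $F(T)-c$ over $\overline{\mathbb F}_q(c)$ is the full symmetric group [Serre, 1992, Section 4.4]. Its splitting field over $\mathbb F_q(c)$ is therefore the function field of a geometrically irreducible smooth projective curve. This curve covers the $c$-line with degree $k!$, and the cover is tamely ramified over $k$ points.

By the Riemann–Hurwitz formula, its genus $g$ satisfies $2g\le k\cdot k!$. By Weil's theorem, the curve has at least $q+1-2g\sqrt q$ rational points. At most $(k+1)k!$ of them lie over a branch point or over $c=0$. Since $(k+1)!\le L$, at least $q/2$ rational points remain.

Each remaining point lies over some $c\in\mathbb F_q^*$ for which $F-c$ has $k$ distinct roots in $\mathbb F_q$. These roots are non-zero because $F(0)=0$. At most $k!$ points lie over each $c$, so there are at least $q/(2\,k!)$ such values of $c$.

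For each of them, the first $t$ elementary symmetric functions of the roots vanish. Counting the $k!$ orderings of the roots gives at least $q^t/4$ tuples. $\square$

## References

R. Arratia, L. Goldstein and L. Gordon (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.

S. Bubeck, J. Ding, R. Eldan and M. Rácz (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49.

T. Cai, J. Fan and T. Jiang (2013). Distributions of angles in random packing on spheres. *J. Mach. Learn. Res.* 14.

M. Cattaneo, Y. Feng and W. Underwood (2024). Uniform inference for kernel density estimators with dyadic data. *J. Amer. Statist. Assoc.* 119.

F. Chung, R. Graham and R. Wilson (1989). Quasi-random graphs. *Combinatorica* 9.

S. D. Cohen (1972). Uniform distribution of polynomials over finite fields. *J. London Math. Soc.* (2) 6.

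C. Cutting, D. Paindaveine and T. Verdebout (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. *Ann. Statist.* 45.

C. Cutting, D. Paindaveine and T. Verdebout (2022). Testing uniformity on high-dimensional spheres: the non-null behaviour of the Bingham test. *Ann. Inst. Henri Poincaré Probab. Stat.* 58.

H. Derksen, P. Ivanov, C. H. Lee and E. Viola (2024). Pseudorandomness, symmetry, smoothing: I. arXiv:2405.13143.

I. Diakonikolas, D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*.

B. Ebner, E. García-Portugués and S. Meintanis (2025). High-dimensional Sobolev tests on hyperspheres. Preprint.

E. Giné (1975). Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. *Ann. Statist.* 3.

P. Hall (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.

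T. Jiang and T. Pham (2025). Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.

N. Katz and P. Sarnak (1999). *Random Matrices, Frobenius Eigenvalues, and Monodromy*. American Mathematical Society.

G. Kuperberg (2006). Numerical cubature using error-correcting codes. *SIAM J. Numer. Anal.* 44.

C. Luo (2026). Counterexamples to the Mao–Wu–Xu spectral conjecture and a three-scale boundary for spherical random graphs. arXiv:2609.11662.

F. Mémoli and T. Needham (2018). Distance distributions and inverse problems for metric measure spaces. arXiv:1810.09646.

R. Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

T. Pham (2026). Exact detection threshold of the packing test. arXiv:2608.00445.

J.-P. Serre (1992). *Topics in Galois Theory*. Jones and Bartlett.

A. Weil (1948). On some exponential sums. *Proc. Natl. Acad. Sci. USA* 34.
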